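# Robustness to Outliers With a Data-Driven Regularization Parameter: The Sharp Restricted Isometry Constant

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse signal can be recovered from data containing outliers by minimizing a weighted sum of two 1-norms. Known guarantees fix the regularization parameter in advance, and they need a smaller restricted isometry constant than ordinary sparse recovery does. In this article, we show that this loss disappears when the parameter is chosen from the data. For any number of blocks of data and regularization, a constant $\delta<\sqrt{1-1/t}$ at $t$ times the sparsities gives exact and stable recovery. This bound is sharp for $t\ge 4/3$, and for $t\ge2$ no fixed parameter reaches it. We characterize recovery with a tuned parameter and find the exact order of the number of parameters that must be tried near the threshold. Under a slightly smaller constant, we also give a self-tuning iteration whose rate does not depend on the number of blocks.

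**Keywords** outliers, sparse regularization, regularization parameter, restricted isometry property, sparsity in levels

## 1 Introduction

Sparsity can describe a signal as well as the gross errors in its observations. Candès and Tao (2005) related the removal of such errors by $L^1$ minimization to the Restricted Isometry Property (RIP) of a matrix annihilating the observation operator. Motivated by multi-image processing, Traonmilin, Ladjal and Almansa (2015) added a sparse regularization with parameter $\lambda$. They characterized exact recovery, which they call forgiveness, by a Non-Concentration Property (NCP). Their Theorem 5 states that a RIP of order $(3K,3S)$ suffices for $K$ outliers and an $S$-sparse signal. In the usual normalization by squared norms, their constant is $1/3$.

For a single block of sparsity $k$, Cai and Zhang (2014) proved that $\delta<\sqrt{1-1/t}$ at order $tk$ is sufficient, and sharp for $t\ge4/3$. The published bounds for $J\ge2$ blocks are smaller. At $t=2$, Adcock et al (2018) obtain $0.492$ for two blocks, and Traonmilin and Gribonval (2018) obtain $1/\sqrt{2+J}$. Traonmilin et al (2024) study the best fixed weights. With weights prescribed by the sparsities, a decay in $1/\sqrt J$ cannot be avoided (Bastounis and Hansen 2017; Adcock et al 2021, Remark 5.4). Guarantees independent of $J$ are known for greedy methods. For iterative hard thresholding, Adcock et al (2021) require $\delta<1/\sqrt3$ at $t=6$, whose exactly sparse counterpart is $t=3$.

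In practice, $\lambda$ is chosen after the data are seen. The best choice for a given signal has been studied in random models (McCoy and Tropp 2013; Foygel and Mackey 2014), and iterative updates of $\lambda$ perform well in experiments (Ahmad and Schniter 2015; Adcock et al 2018). We study the following question: which RIP constant ensures that the data always reveal a successful $\lambda$?

### 1.1 Outline and contributions

**Section 2** presents the model and explains why the theorem of Traonmilin et al (2015) cannot hold for a prescribed $\lambda$.

In **Section 3**, we characterize forgiveness with a tuned parameter (Theorem 1). Our main result (Theorem 2) is that $\delta<\sqrt{1-1/t}$ suffices for all $J$ and all sparsities, with an explicit list of parameters and a stable selection rule. Theorem 3 replaces the list by an iteration whose cost is polynomial in $J$, for a slightly smaller constant.

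**Section 4** proves that the constant of Theorem 2 and the order of the length of its list are optimal (Theorem 4). The table shows the resulting bounds on $\delta$.

| Order | Fixed $\lambda$ can fail above ($J=2$) | Self-tuning succeeds below (all $J$) | Sharp bound with tuned $\lambda$ (all $J$) |
|---|---|---|---|
| $t=2$ | $1/\sqrt3\approx0.577$ | $0.654$ | $1/\sqrt2\approx0.707$ |
| $t=3$ | $1/\sqrt2\approx0.707$ | $0.812$ | $\sqrt{2/3}\approx0.816$ |

## 2 Observation Model

### 2.1 Forward model

Let $A_j$, $1\le j\le J$, be real $n_j\times M$ matrices. We suppose that the matrix $A_r$ obtained by stacking them is injective, and we write $V=\operatorname{Im}A_r$. The data are
$$f=A_ru_0+x^0,$$
where the error $x^0=(x_1^0,\dots,x_J^0)$ has one block per matrix.

A support is a family $T=(T_1,\dots,T_J)$ of sets of indices, and its cardinal is $(|T_j|)_j$. We write $x.T$ for $x$ set to zero outside $T$. We fix integers $1\le k_j\le n_j$ and call $x$ *$k$-sparse* if each $x_j$ has at most $k_j$ nonzero entries.

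The model of Traonmilin et al (2015), with observation operator $A$, sparsifying transform $\Psi$ and outliers $n_0$, is the case
$$J=2,\quad A_1=A,\quad A_2=\Psi,\quad x^0=(n_0,-\Psi u_0),\quad f_2=0,\quad k=(K,S).$$
Larger values of $J$ allow one block per acquired image, or one block per wavelet scale.

### 2.2 Variational formulation and previous results

For $\lambda\in\mathbb R_+^J\setminus\{0\}$, we consider
$$\min_u\ \sum_{j=1}^J\lambda_j\|f_j-A_ju\|_1. \tag{1}$$
We say that $\lambda$ *succeeds* if $u_0$ is the unique minimizer. The *residuals* $x=f-A_ru$ range over $x^0+V$, so success depends on $x^0$ but not otherwise on $u_0$. Norms without a subscript are Euclidean.

**Definition 1 (Restricted Isometry Property.)** Let $t>1$ and $0\le\delta<1$. We say that $A_r$ satisfies $\mathrm{RIP}(t,\delta)$ if some matrix $B$ with $\ker B=V$ verifies
$$(1-\delta)\|y\|^2\le\|By\|^2\le(1+\delta)\|y\|^2$$
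for all $y$ having at most $\lceil tk_j\rceil$ nonzero entries in each block $j$.

*Remark 1* Let $\rho=2\delta/(1+\delta)$. Suppose that $\|v.T\|^2\le\rho\|v\|^2$ for all $v\in V$ and all $T$ with $|T_j|\le\lceil tk_j\rceil$. If $y$ is supported on such a $T$, its orthogonal projection on $V$ satisfies $\|P_Vy\|^2=\langle (P_Vy).T,y\rangle\le\sqrt\rho\,\|P_Vy\|\|y\|$. Hence $\mathrm{RIP}(t,\delta)$ holds with $B=\sqrt{1+\delta}\,(I-P_V)$.

After absorbing the parameter in $\Psi$ and rescaling $B$, Theorem 5 of Traonmilin et al (2015) asserts that $\mathrm{RIP}(3,1/3)$ implies $\|v.T\|_1<\|v.T^c\|_1$ for all nonzero $v\in V$ and all $T$ of cardinal $(K,S)$. This needs a correction, for a reason identified by Bastounis and Hansen (2017).

Take $K=1$ and $S=100$. Let $V$ be spanned by a vector whose nonzero entries are twenty $5$'s in the first block and one hundred $1$'s in the second. Remark 1 applies with $\rho=175/600$ and gives $\mathrm{RIP}(3,7/41)$. Yet a support of cardinal $(1,100)$ carries $105$ of the total 1-norm $200$. We will restore exact recovery, under a much weaker RIP, by tuning $\lambda$.

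## 3 Forgiveness With a Tuned Regularization Parameter

### 3.1 Definitions

**Definition 2 (Forgiveness after tuning.)** Let $\mathcal T$ be a set of supports. The matrix $A_r$ is *$\mathcal T$-forgiving after tuning* if, for each $x^0$ supported on an element of $\mathcal T$, some $\lambda$ with positive entries succeeds.

**Definition 3 (Blockwise NCP.)** The space $V$ has the *blockwise $\mathcal T$-NCP* if, for all $T\in\mathcal T$ and $v\in V\setminus\{0\}$, at least one block $j$ satisfies $\|v_j.T_j\|_1<\|v_j.T_j^c\|_1$.

We measure size and lack of sparsity by two vectors of $\mathbb R^J$:
$$r_j(x)=\frac{\|x_j\|_1}{\sqrt{k_j}},\qquad \sigma_j(x)=\min_{|T_j|\le k_j}\frac{\|x_j.T_j^c\|_1}{\sqrt{k_j}}.$$
In $\mathbb R^J$, inequalities, absolute values, maxima and positive parts are taken by coordinate. For instance, $|\sigma(x)-\sigma(x')|\le r(x-x')$. We always write $\omega_j=\lambda_j\sqrt{k_j}$, so that (1) minimizes $\langle\omega,r(x)\rangle$ over the residuals.

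Given $x^0$ and a support $T$, let $a_j(h)=-\langle\operatorname{sign}(x^0_j.T_j),h_j\rangle/\sqrt{k_j}$. The map $a$ is linear and $|a(h)|\le r(h.T)$. Convexity on $T$ and the triangle inequality on $T^c$ give
$$r(x^0+h)-r(x^0)\ \ge\ r(h.T^c)-a(h)-2r(x^0.T^c). \tag{2}$$
We will use the convex set
$$\mathcal C=\Big\{(a(h),b):\ h\in V,\ b\ge r(h.T^c),\ \textstyle\sum_jb_j=1\Big\}. \tag{3}$$
It is compact when no nonzero element of $V$ is supported on $T$. It contains $(0,b)$ for every canonical basis vector $b$.

### 3.2 Characterization by the blockwise Non-Concentration Property

The next result is the tuned counterpart of Theorem 4 of Traonmilin et al (2015). Its proof is a strict form of the Lagrange duality between constrained and penalized demixing (see McCoy and Tropp 2013).

**Theorem 1** *The matrix $A_r$ is $\mathcal T$-forgiving after tuning if and only if $V$ has the blockwise $\mathcal T$-NCP.*

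*Proof* Suppose that the property fails for some $v$ and $T$, and take $x^0=v.T$. In every block, the residual $x^0-v=-v.T^c$ has 1-norm at most that of $x^0$. Hence no $\lambda$ succeeds.

Conversely, suppose that it holds, and let $x^0$ be supported on $T\in\mathcal T$. Then $\mathcal C$ is compact. Each of its points satisfies $\max_j(b_j-a_j)>0$: this follows from the blockwise NCP if $h\ne0$, and from $\sum b_j=1$ if $h=0$. The minimax theorem gives $\omega$ in the unit simplex with $\langle\omega,b-a\rangle>0$ on $\mathcal C$. Testing the points $(0,b)$ shows that all $\omega_j$ are positive. By homogeneity, $\langle\omega,r(h.T^c)-a(h)\rangle>0$ for all nonzero $h\in V$, and we conclude with (2). □

### 3.3 A sufficient condition: the Restricted Isometry Property

We set
$$q=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}}. \tag{4}$$
The condition $q<1$ is equivalent to $\delta<\sqrt{1-1/t}$. When it holds, we write $D=(1+q)/(1-q)$.

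The first step uses the sparse representation of a polytope of Cai and Zhang (2014), applied in each block as in Traonmilin and Gribonval (2018).

**Proposition 1** *Suppose $\mathrm{RIP}(t,\delta)$. For $h\in V$ and any support $H$ with $|H_j|<tk_j$,*
$$\|h.H\|^2\le\frac{\delta^2}{1-\delta^2}\sum_j\frac{\|h_j.H_j^c\|_1^2}{tk_j-|H_j|}. \tag{5}$$
*In particular, if $|T_j|\le k_j$ for all $j$, then*
$$\|r(h.T)\|\le q\,\|r(h.T^c)\|. \tag{6}$$

*Proof* Let $m_j=\lceil tk_j\rceil-|H_j|$ and $\theta_j=\|h_j.H_j^c\|_1/m_j$. Let $L_j\subset H_j^c$ index the entries of magnitude greater than $\theta_j$.

If $\theta_j>0$, divide the magnitudes outside $H_j\cup L_j$ by $\theta_j$. The result is a point of the polytope $\{0\le z_i\le1,\ \sum z_i\le m_j-|L_j|\}$, whose vertices have entries in $\{0,1\}$. Thus $h_j.(H_j\cup L_j)^c$ is the mean of a random vector $W_j$, supported outside $H_j\cup L_j$, with at most $m_j-|L_j|$ nonzero entries, each of magnitude $\theta_j$. If $\theta_j=0$, take $W_j=0$.

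Let $g=h.(H\cup L)$, so that $h=g+\mathbb EW$ and $\langle g,W\rangle=0$. The vectors $g$ and $g+W$ lie on a common support covered by Definition 1. Therefore
$$0=\langle Bg,Bh\rangle=\mathbb E\langle Bg,B(g+W)\rangle\ge\|g\|^2-\delta\|g\|\,\mathbb E\|g+W\|.$$
It follows that $\|g\|^2\le\delta^2(\|g\|^2+\sum_jm_j\theta_j^2)$, which implies (5). For (6), use $\|r(h.T)\|\le\|h.T\|$. □

The next bound shows that the observable quantity $\sigma(x)$ controls the error.

**Proposition 2** *Suppose $\mathrm{RIP}(t,\delta)$ with $q<1$. Every residual $x$ satisfies*
$$\|r(x-x^0)\|\le D\,\big(\|\sigma(x)\|+\|\sigma(x^0)\|\big).$$

*Proof* Let $h=x-x^0$. Let $H$, $U$ and $T$ select the $k_j$ largest magnitudes in each block of $h$, $x$ and $x^0$ respectively. Put $\alpha=r(h.H)$ and $\beta=r(h.H^c)$. Since $r(h.U)\le\alpha$ and $r(h.T)\le\alpha$, we have $\alpha+\beta=r(h)\le2\alpha+\sigma(x)+\sigma(x^0)$. Hence
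$$\beta\le\alpha+\sigma(x)+\sigma(x^0). \tag{7}$$
By (6), $\|\alpha\|\le q\|\beta\|$. This gives both $(1-q)\|\beta\|\le\|\sigma(x)\|+\|\sigma(x^0)\|$ and $\|r(h)\|\le(1+q)\|\beta\|$. □

**Theorem 2** *Suppose that $A_r$ satisfies $\mathrm{RIP}(t,\delta)$ with $\delta<\sqrt{1-1/t}$. Let $G=\lceil2J/(1-q)\rceil$ and*
$$\Lambda=\Big\{\big(\omega_j/\sqrt{k_j}\big)_j:\ \omega\in\{1,\dots,G\}^J,\ \max_j\omega_j=G\Big\}.$$

1. *For every $k$-sparse $x^0$, some $\lambda\in\Lambda$ succeeds.*
2. *Let $x^0$ be arbitrary. Take any minimizer of (1) for each $\lambda\in\Lambda$. Among them, let $\hat u$ minimize $\|\sigma(f-A_r\hat u)\|$. Then*
$$\|r(A_r(\hat u-u_0))\|\le2D(G+1)\,\|\sigma(x^0)\|.$$
*In particular, $\hat u=u_0$ when $x^0$ is $k$-sparse.*

*Proof* Let $T$ select the $k_j$ largest magnitudes in each block of $x^0$. By (6), the set $\mathcal C$ is compact and its points satisfy $\|a\|\le q\|b\|$. Consequently,
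$$\big\langle b/\|b\|,\,b-a\big\rangle\ge(1-q)\|b\|\ge(1-q)/\sqrt J. \tag{8}$$
We apply the minimax theorem to $\mathcal C$ and $\{w\ge0:\|w\|\le1\}$. It gives a single $w$ with $\langle w,b-a\rangle\ge(1-q)/\sqrt J$ on $\mathcal C$. Its entries are positive, as in Theorem 1. Dividing $w$ by its largest entry preserves the inequality, so we may suppose that $\max_jw_j=1$.

Let $\omega_j=\lceil Gw_j\rceil$, which defines an element $\lambda$ of $\Lambda$. The vector $\xi=\omega-Gw$ lies in $[0,1]^J$, so $\langle\xi,b-a\rangle\ge-\|\xi\|\|a\|\ge-\sqrt J$ on $\mathcal C$. By the choice of $G$, we get $\langle\omega,b-a\rangle\ge\sqrt J$ on $\mathcal C$. Using homogeneity, (2) and $\|\omega\|\le G\sqrt J$, we obtain for all $h\in V$
$$\langle\omega,r(x^0+h)-r(x^0)\rangle\ge\sqrt J\,\big(\|r(h.T^c)\|_1-2G\|\sigma(x^0)\|\big). \tag{9}$$

If $x^0$ is $k$-sparse, the right side is positive for $h\neq0$. This proves the first claim.

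In general, let $x=x^0+h$ be the residual of any minimizer for this $\lambda$. Then (9) gives $\|r(h.T^c)\|\le2G\|\sigma(x^0)\|$. Since $\sigma(x)\le\sigma(x^0)+r(h.T^c)$, we have $\|\sigma(x)\|\le(2G+1)\|\sigma(x^0)\|$. The selected residual satisfies the same bound, and Proposition 2 gives the second claim. □

*Remark 2* For the problem $\min_u\|Au-f_1\|_1+\lambda\|\Psi u\|_1$, the list consists of the $2G-1$ values $\lambda=\sqrt{K/S}\,(i/G)^{\pm1}$, $1\le i\le G$. The transform $\Psi$ need not be invertible, and $B$ need not be known. The second claim covers dense noise and approximately sparse signals, both of which are part of $x^0$.

### 3.4 On the computation of $\lambda$

The list $\Lambda$ has at most $JG^{J-1}$ elements, which is too many when $J$ is large. We now show that $\sigma(x)$ also indicates in which direction to correct the block norms of $x$. We suppose $\mathrm{RIP}(t,\delta)$ and set
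$$\eta=\max\Big(\frac14-\frac{q^2}3,\ \frac{2\sqrt R}{1+R}-q\Big),\qquad R=\sqrt{\frac{t-1}{t-2}}, \tag{10}$$
where the second term is omitted if $t\le2$.

The condition $\eta>0$ implies $q<1$. It reads $\delta<\sqrt{3/7}$ for $t=2$, and $q^2<12\sqrt2-16$, that is $\delta<0.8124\ldots$, for $t=3$. Since $\delta^2=1-1/(1+(t-1)q^2)$, the corresponding bound on $\delta$ is $\sqrt{1-1/t}-O(t^{-3})$ for large $t$.

**Proposition 3** *Suppose $\eta>0$, and let $x$ be a residual. If $x^0$ is $k$-sparse, then*
$$\langle\sigma(x),r(x)-r(x^0)\rangle\ge\eta\|\sigma(x)\|^2. \tag{11}$$
*For arbitrary $x^0$, the same inequality holds with $\eta/2$ in place of $\eta$, provided that $\|\sigma(x)\|\ge16D\|\sigma(x^0)\|/\eta$.*

*Proof* We keep the notation $h,H,U,T,\alpha,\beta$ of Proposition 2, and write $\sigma=\sigma(x)$ and $d=r(x)-r(x^0)$. Suppose first that $x^0$ is $k$-sparse. Then
$$d\ge r(h.T^c)-r(h.T),\qquad r(h.T^c)=r(x.T^c)\ge\sigma. \tag{12}$$

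*Case 1: $\eta$ is the first term of (10).* Let $b=\max(\beta,\sigma)$. By (12) and the choice of $H$, we have $d\ge b-\alpha$. By (6) and (7), we have $\|\alpha\|\le q\|b\|$ and $\sigma\le b\le\alpha+\sigma$. The expression
$$4\sigma_j(b_j-\alpha_j)+\tfrac43\alpha_j^2-b_j^2$$
is concave in $b_j$. It equals $(3\sigma_j-2\alpha_j)^2/3$ at $b_j=\sigma_j$ and $(3\sigma_j-\alpha_j)^2/3$ at $b_j=\alpha_j+\sigma_j$, so it is nonnegative. Summing over $j$,
$$4\langle\sigma,d\rangle\ge\|b\|^2-\tfrac43\|\alpha\|^2\ge4\eta\|b\|^2\ge4\eta\|\sigma\|^2.$$

*Case 2: $\eta$ is the second term.* Let $b=\min(r(h.T^c),R\sigma)$, so that $\sigma\le b\le R\sigma$. We apply (5) to the support equal to $T_j$ in the blocks where $b_j=r_j(h.T^c)$, and to $T_j\cup U_j$ in the others. In the former blocks, the term of the sum in (5) is $b_j^2/(t-1)$. In the latter, it is at most $\sigma_j^2/(t-2)=b_j^2/(t-1)$. Hence $\|r(h.T)\|\le q\|b\|$.

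Summing $(b_j-\sigma_j)(R\sigma_j-b_j)\ge0$ gives the Pólya–Szegő inequality
$$(1+R)\langle\sigma,b\rangle\ge\|b\|^2+R\|\sigma\|^2\ge2\sqrt R\,\|b\|\|\sigma\|.$$
With (12), we get $\langle\sigma,d\rangle\ge\langle\sigma,b\rangle-q\|\sigma\|\|b\|\ge\eta\|\sigma\|\|b\|\ge\eta\|\sigma\|^2$. This proves (11).

*Arbitrary $x^0$.* Let $s=\|\sigma\|$ and $s_0=\|\sigma(x^0)\|$, so that $s_0\le s$. We apply (11) to the sparse error $x^0.T$ and its residual $\tilde x=x^0.T+h$. We have $|\sigma(\tilde x)-\sigma|\le\sigma(x^0)$ and $d\ge r(\tilde x)-r(x^0.T)-2\sigma(x^0)$. Proposition 2 also gives $\|d\|\le D(s+s_0)$. Therefore
$$\begin{aligned}\langle\sigma,d\rangle&=\langle\sigma(\tilde x),d\rangle+\langle\sigma-\sigma(\tilde x),d\rangle\\&\ge\eta(s-s_0)^2-(2+D)s_0(s+s_0)\ \ge\ \eta s^2-8Ds_0s,\end{aligned}$$
where we used $\eta\le1\le D$. The hypothesis on $s$ concludes the proof. □

This suggests a projection scheme in the spirit of Polyak (1969). We start from the residual $x=f$ and proceed by rounds. A round sets $\ell=\|\sigma(x)\|$ and $p=r(x)$, then repeats the following step while $\|\sigma(x)\|>\ell/2$:
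$$\tilde p\leftarrow p-\tfrac\eta2\sigma(x),\qquad x\leftarrow\operatorname*{argmin}_{x'\in f+V}\|(r(x')-\tilde p)_+\|^2,\qquad p\leftarrow\max(\tilde p,r(x)). \tag{13}$$
The minimization is a convex quadratic program, and any minimizer may be used. We stop if $\sigma(x)=0$.

**Theorem 3** *Suppose $\mathrm{RIP}(t,\delta)$ with $\eta>0$. For every $x^0$ and every integer $n\ge1$, the iteration reaches within $n\lceil64D^2/\eta^2\rceil$ steps a residual $x=f-A_ru$ such that*
$$\|\sigma(x)\|\le\max\big(2^{-n}\|\sigma(f)\|,\ 16D\|\sigma(x^0)\|/\eta\big).$$
*Its error satisfies $\|r(A_r(u-u_0))\|\le D(\|\sigma(x)\|+\|\sigma(x^0)\|)$. The constants depend only on $t$ and $\delta$.*

*Proof* Let $\mathcal P$ be the set of $p\in\mathbb R^J$ such that $p\ge r(x')$ for some residual $x'$. It is a convex polyhedron containing $r(x^0)$. The last two assignments of (13) make $p$ the Euclidean projection of $\tilde p$ on $\mathcal P$.

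We may suppose that all the residuals considered satisfy $\|\sigma(x)\|>16D\|\sigma(x^0)\|/\eta$. Before each step we have $p\ge r(x)$, so Proposition 3 gives $\langle\sigma(x),p-r(x^0)\rangle\ge\frac\eta2\|\sigma(x)\|^2$. Hence
$$\|\tilde p-r(x^0)\|^2\le\|p-r(x^0)\|^2-\tfrac{\eta^2}4\|\sigma(x)\|^2<\|p-r(x^0)\|^2-\tfrac{\eta^2\ell^2}{16}.$$
The projection does not increase the distance to $r(x^0)$. At the start of a round, this distance is at most $2D\ell$ by Proposition 2. A round thus has at most $64D^2/\eta^2$ steps, and each round halves $\|\sigma(x)\|$. The error bound is Proposition 2. □

*Remark 3* Each step solves (1) for a parameter that it determines itself. Indeed, let $\omega=(r(x)-\tilde p)_+$ after the step. The optimality condition of the projection gives $\langle\omega,r(x')\rangle\ge\langle\omega,p\rangle=\langle\omega,r(x)\rangle$ for all residuals $x'$.

*Remark 4* If $x^0$ is $k$-sparse, exact recovery takes finitely many steps. Once $\|x-x^0\|_\infty$ is below half the smallest nonzero magnitude of $x^0$, the $k_j$ largest entries of each $x_j$ cover the support of $x^0_j$. Removing these equations leaves a linear system whose only solution is $u_0$, by (6).

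## 4 The Limits of Parameter Tuning

### 4.1 A family of examples

We use kernel vectors with a flat head and a flat tail, following Davies and Gribonval (2009) and Cai and Zhang (2014). Versions with several blocks appear in Bastounis and Hansen (2017) and Traonmilin et al (2024). To confine $\lambda$ to a small set, we need whole subspaces of such vectors.

Fix $t>1$ and $0<\delta<1$, and define $q$ by (4). Here $q$ may exceed $1$. Let $\rho=2\delta/(1+\delta)$ and $\nu=2(t-1)/\rho$. Then
$$(1-\rho)q^2=\frac{t-1}{\nu^2}=\frac{\rho}{2\nu}. \tag{14}$$
We call a nonzero subspace $Z\subset\mathbb R^J\times\mathbb R^J$ *admissible* if all $(a,b)\in Z$ satisfy
$$\sum_j\big(b_j^2/\nu^2-a_j^2\big)_+\le(1-\rho)\big(q^2\|b\|^2-\|a\|^2\big). \tag{15}$$

**Proposition 4** *Let $\delta<\delta'<1$, and let $\min_jk_j$ be large enough in terms of $t,\delta,\delta'$. Given admissible spaces $Z_1,\dots,Z_n$, there are a matrix $A_r$ satisfying $\mathrm{RIP}(t,\delta')$ and $k$-sparse errors $x^1,\dots,x^n$ with the following property. If $u_0$ minimizes (1) for the error $x^i$, then*
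$$\langle\omega,b-a\rangle\ge0\quad\text{for all nonzero }(a,b)\in Z_i\text{ with }b\ge0, \tag{16}$$
*and the inequality is strict if the minimizer is unique. If $J=2$ and $(a,b)\mapsto(a_2,b_2)$ is injective on each $Z_i$, we can take $A_2=I$.*

*Proof* Let $\nu_j=\lceil\nu k_j\rceil/k_j$ and $t_j=\lceil tk_j\rceil/k_j$. Define a vector $v(a,b)$ whose block $j$ has a head of $k_j$ entries $a_j/\sqrt{k_j}$ and a tail of $\nu_jk_j$ entries $b_j/(\nu_j\sqrt{k_j})$. Its energy (squared norm) is $\|a\|^2+\sum_jb_j^2/\nu_j$. Its energy on a support with $|T_j|\le t_jk_j$ is at most
$$\sum_j\Big(\max(a_j^2,b_j^2/\nu_j^2)+(t_j-1)b_j^2/\nu_j^2\Big).$$
If $\nu_j,t_j$ are replaced by $\nu,t$, then (14) and (15) bound this sum by $\rho(\|a\|^2+\|b\|^2/\nu)$. The replacement changes both energies by $o(1)\|b\|^2$ as $\min k_j\to\infty$, uniformly in $(a,b)$. Their ratio is thus eventually at most a fixed $\rho''<\rho':=2\delta'/(1+\delta')$.

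We place the spaces $v(Z_i)$ on disjoint coordinates in each block, and let $V$ be their sum. The ratio of energies is still at most $\rho''$ on $V$. By Remark 1, any injective $A_r$ with image $V$ satisfies $\mathrm{RIP}(t,\delta')$.

Let $x^i$ equal $-1$ on the heads of the $i$-th space and $0$ elsewhere. For $(a,b)\in Z_i$ with $b\ge0$ and small $\tau>0$,
$$r(x^i+\tau v(a,b))-r(x^i)=\tau(b-a).$$
This gives (16) and its strict version.

For the last claim, the projection of $V$ on the second block is injective. Let $F$ be the orthogonal complement of its image. We lengthen the first block and replace $V$ by the space of vectors
$$z=(v_1,y,\dots,y\,;\ v_2+y),\qquad v\in V,\ y\in F,$$
with $m$ copies of $y$ in the first block. We have $\|z\|^2=\|v\|^2+(m+1)\|y\|^2$ and $\|z.T\|\le\sqrt{\rho''}\|v\|+\sqrt{t_1k_1+1}\,\|y\|$. By the Cauchy–Schwarz inequality, the ratio of energies is at most $\rho''+(t_1k_1+1)/(m+1)$, which is below $\rho'$ for large $m$. The new space contains the old one and projects bijectively on the second block. It is therefore the image of a matrix with $A_2=I$. □

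For a unit vector $w\in\mathbb R^J$ with positive entries and $0<\mu\le1$, we set
$$Z_w=\big\{(q(b-\mu b^\perp),\,b):\ b\in\mathbb R^J\big\},\qquad b^\perp=b-\langle w,b\rangle w.$$
When $J=2$, the map $(a,b)\mapsto(a_2,b_2)$ is injective on $Z_w$, since $b_2=0$ gives $a_2=q\mu w_1w_2b_1$.

**Proposition 5** *If $t-2+\rho>0$ and $\mu=\min(1,t-2+\rho)$, then $Z_w$ is admissible.*

*Proof* Let $\kappa=q^2\nu^2=(t-1)/(1-\rho)$, which exceeds $1$. For real $y$, the maximum over $z$ of $z^2/\kappa-(z-y)^2$ is $y^2/(\kappa-1)$. Taking $z=b_j$ and $y=\mu b_j^\perp$, we bound the left side of (15) by $q^2\mu^2\|b^\perp\|^2/(\kappa-1)$. The right side equals $(1-\rho)q^2\mu(2-\mu)\|b^\perp\|^2$. We conclude from $2-\mu\ge1$ and $\mu\le t-2+\rho=(1-\rho)(\kappa-1)$. □

### 4.2 Optimality of the constant and of the number of parameters

**Theorem 4** *Let $J\ge2$ and $\delta_t=\sqrt{1-1/t}$. In each case below, for all sufficiently large $k_1,\dots,k_J$, there is a matrix $A_r$ satisfying $\mathrm{RIP}(t,\delta')$ with the stated property.*

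1. *Let $t\ge4/3$ and $\delta_t<\delta'<1$. For some $k$-sparse error, $u_0$ minimizes (1) for no $\lambda$.*
2. *Let $t>4/3$ and $\delta'=\delta_t-\varepsilon$ with $0<\varepsilon<\varepsilon_t$. Any set containing a successful parameter for each $k$-sparse error has at least $(c_t/\varepsilon)^{J-1}$ elements. The constants $c_t,\varepsilon_t>0$ depend only on $t$.*
3. *Let $J=2$, $t\ge2$ and $\sqrt{(t-1)/(t+1)}<\delta'<1$. No single $\lambda$ succeeds for all $k$-sparse errors.*

*For $J=2$, all these examples belong to the model of Traonmilin et al (2015), with $\Psi=I$.*

*Proof* At $\delta=\delta_t$ we have $t-1=\delta^2/(1-\delta^2)$, hence $t-2+\rho=(2\delta_t-1)/(1-\delta_t^2)$. This is zero for $t=4/3$ and positive for $t>4/3$.

*Claim 1.* Choose $\delta\in(\delta_t,\delta')$. Then $q>1$ and $t-2+\rho>0$. We apply Proposition 4 to any $Z_w$. This space contains $(qw,w)$, and $\langle\omega,w-qw\rangle<0$ for all nonzero $\omega\ge0$. So (16) always fails.

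*Claim 2.* Choose $\delta=\delta_t-2\varepsilon$. For small $\varepsilon$, Proposition 5 applies with $\mu$ bounded away from zero. Since $q$ is a smooth function of $\delta$ equal to $1$ at $\delta_t$, we have $0<\gamma:=(1-q)/(q\mu)\le C_t\varepsilon$.

We normalize $\omega$ by $\sum\omega_j=1$. Let $z\in[1,2]^J$ and $w=z/\|z\|$. Applying (16) to $Z_w$, with $b$ running over the canonical basis, gives
$$(1+\gamma)\|z\|^2\,\omega\ge\langle z,\omega\rangle\,z. \tag{17}$$
We say that $\omega$ *covers* $z$ when (17) holds.

We bound the volume covered by one $\omega$. Let $y=(1+\gamma)\|z\|^2\omega/\langle z,\omega\rangle$. Then $y\ge z$ and $\langle z,y-z\rangle=\gamma\|z\|^2$, so $\sum_j(y_j-z_j)\le4J\gamma$. Put $s=\sum z_j\in[J,2J]$. Since $y$ is a multiple of $\omega$, the vector $(s+4J\gamma)\omega-z$ is nonnegative, and its entries sum to $4J\gamma$. For fixed $s$, the point $(z_1,\dots,z_{J-1})$ thus lies in a simplex of volume $(4J\gamma)^{J-1}/(J-1)!$. Integrating over $s$, the covered volume is at most
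$$\frac{J(4J\gamma)^{J-1}}{(J-1)!}\le(8e\gamma)^{J-1},$$
because $J\le2^{J-1}$ and $J^{J-1}/(J-1)!\le e^{J-1}$.

Let $m$ be the largest integer strictly below $(8e\gamma)^{1-J}$. No $m$ vectors $\omega$ cover the whole cube $[1,2]^J$. For each $z$, the $m$-tuples covering $z$ form a closed subset of a compact set, and these subsets have empty intersection. Hence there are finitely many points $z^1,\dots,z^n$ that no $m$-tuple covers simultaneously. Proposition 4, applied to the corresponding spaces $Z_w$, gives a matrix requiring at least $m+1\ge(8eC_t\varepsilon)^{1-J}$ parameters.

*Claim 3.* Choose $\delta=\sqrt{(t-1)/(t+1)}$, so that $q^2=1/2$ and $\nu\ge2$. The lines spanned by $((1,1),(2,0))$ and by $((1,1),(0,2))$ are admissible, since both sides of (15) vanish. By Proposition 4, a parameter succeeding for both errors would satisfy $\omega_1>\omega_2$ and $\omega_2>\omega_1$.

When $J=2$, the injectivity condition of Proposition 4 holds in all three cases, so we take $A_2=I$. For the error $x^i$, the choice $u_0=-x^i_2$ gives $f_2=0$. □

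*Remark 5* At $\delta=\delta_t-\varepsilon$, the list of Theorem 2 has $O(\varepsilon^{1-J})$ elements for fixed $t$ and $J$. By the second claim, this order is optimal for $t>4/3$, even among lists designed for the matrix $A_r$. With one data term and one regularization term, the number of values of $\lambda$ needed in the worst case is of order exactly $1/\varepsilon$.

## 5 Conclusion

Choosing the regularization parameter from the data raises the RIP threshold of $L^1$-$L^1$ minimization to that of ordinary sparse recovery, for any number of blocks. At order $(3K,3S)$, the constant $1/3$ becomes $\sqrt{2/3}$, and order $(2K,2S)$ suffices with constant $1/\sqrt2$. Both values are sharp, and neither is attainable with a fixed parameter.

Two questions remain open. We do not determine the sharp constant for $t<4/3$. We also do not know whether a cost polynomial in $J$ is possible between the bounds of Theorems 3 and 2, for instance between $0.812$ and $0.816$ at $t=3$.

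## References

Adcock B, Bao A, Jakeman JD, Narayan A (2018) Compressed sensing with sparse corruptions: fault-tolerant sparse collocation approximations. SIAM/ASA J Uncertain Quantif 6(4):1424–1453

Adcock B, Brugiapaglia S, King-Roskamp M (2021) The benefits of acting locally: reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees. arXiv:2006.13389

Ahmad R, Schniter P (2015) Iteratively reweighted $\ell_1$ approaches to sparse composite regularization. IEEE Trans Comput Imaging 1(4):220–235

Bastounis A, Hansen AC (2017) On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels. SIAM J Imaging Sci 10(1):335–371

Cai TT, Zhang A (2014) Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans Inf Theory 60(1):122–132

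Candès EJ, Tao T (2005) Decoding by linear programming. IEEE Trans Inf Theory 51(12):4203–4215

Davies ME, Gribonval R (2009) Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans Inf Theory 55(5):2203–2214

Foygel R, Mackey L (2014) Corrupted sensing: novel guarantees for separating structured signals. IEEE Trans Inf Theory 60(2):1223–1247

McCoy MB, Tropp JA (2013) The achievable performance of convex demixing. arXiv:1309.7478

Polyak BT (1969) Minimization of unsmooth functionals. USSR Comput Math Math Phys 9(3):14–29

Traonmilin Y, Gribonval R (2018) Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all. Appl Comput Harmon Anal 45(1):170–205

Traonmilin Y, Ladjal S, Almansa A (2015) Robust multi-image processing with optimal sparse regularization. J Math Imaging Vis 51(3):413–429

Traonmilin Y, Gribonval R, Vaiter S (2024) A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540
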